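\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Exp}{Exp}

\title{A short proof of the local convergence rate of Riemannian stochastic variance reduced gradient with retraction and vector transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance reduction has become a standard tool for minimizing finite sums on Riemannian manifolds. Sato, Kasai, and Mishra proved that the Riemannian stochastic variance reduced gradient (R-SVRG) algorithm with a general retraction and vector transport converges linearly near a nondegenerate minimizer. This paper gives a short proof of their theorem, with the same constants and step sizes and for both choices of the reference point. The geometric part of the proof is one Taylor expansion of the squared distance along the retraction. It replaces the curvature comparison for geodesic triangles, the comparison of the retraction with the exponential mapping, and the a priori bound on the steps. The proof also shows that the vector transport need not be isometric.
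\end{abstract}

\section{Introduction}
\label{Sec:intro}

Many learning problems ask for a minimizer of an average of $N$ losses,
\begin{equation}
\label{Prob}
\min_{w\in\M} f(w):=\frac1N\sum_{n=1}^N f_n(w).
\end{equation}
For large $N$, a step of {\it full gradient descent} is expensive. A step of {\it stochastic gradient descent} is cheap, but its noise forces the step size to decay. When $\M$ is a Euclidean space, the {\it stochastic variance reduced gradient} (SVRG) algorithm of Johnson and Zhang~\cite{JZ} corrects each stochastic gradient by means of an occasional full gradient, and it converges linearly on smooth strongly convex problems.

This paper concerns the case in which $\M$ is a Riemannian manifold. Bonnabel~\cite{Bonnabel} analyzed stochastic gradient descent in this setting. Zhang, Reddi, and Sra~\cite{ZRS} extended SVRG using exponential mapping and parallel translation, and Sato, Kasai, and Mishra~\cite{SKM} did so using a general retraction and vector transport. The main theorem of the latter work (Theorem~5.14, or Theorem~5.1 in the arXiv version) gives an explicit factor by which one epoch of R-SVRG contracts the expected squared distance to a nondegenerate local minimizer $w^*$.

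The original proof reduces each operation to its geodesic counterpart. It applies the curvature comparison inequality of Zhang and Sra~\cite{ZS} to the geodesic triangle formed by $w^*$ and two successive iterates, and then corrects both the direction and the length of one side to account for the retraction. One auxiliary lemma shows that the steps are small. Another bounds their second moment through a long chain of comparisons among transported gradients at three points.

The simplest related arguments that we know are those of \cite[Theorem~1]{ZRS} and, for a loopless variant of the algorithm, of Demidovich, Malinovsky, and Richt\'arik~\cite{DMR}. Both rest on the same comparison inequality. Neither treats general retractions or a centroid as the reference point. Han and Gao~\cite{HG} avoid the comparison inequality and allow general retractions, but their analysis tracks gradient norms and function values and does not give the contraction of distances in~\cite{SKM}.

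We prove the theorem of \cite{SKM} without geodesic triangles. The squared distance to $w^*$, pulled back by {\it any} retraction, has Hessian $2\,\mathrm{id}$ at $w^*$. By continuity, it obeys a Euclidean law of cosines for short steps, up to a factor $2$ in the quadratic term. For long steps the same inequality is trivial, so the steps never have to be shown small. The second moment follows from a mean--variance decomposition, and the two choices of reference point follow from a single summed inequality.

The ingredients have precedents. Boumal, Absil, and Cartis~\cite{BAC} bound pullbacks of the {\it objective} by quadratics, and they also handle long steps by boundedness. Bonnabel~\cite{Bonnabel} expands the squared distance along geodesics, and Tripuraneni et al.~\cite{TFBJ} expand retraction steps in the tangent space at the minimizer. The mean--variance decomposition is standard for SVRG~\cite{Reddi}, and a combined Lipschitz constant of the kind used below appears in~\cite{HG}. The form of the one-step recursion and the two-line estimate for the centroid are from~\cite{SKM}. What we add is the observation that Lemma~\ref{Lem:cos} does all the geometric work.

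Sections~\ref{Sec:geometry} and~\ref{Sec:algorithm} fix the notation and recall the algorithm. Section~\ref{Sec:local} states and proves the theorem, and Appendix~\ref{Appendix} proves the lemmas.

\section{Riemannian optimization}
\label{Sec:geometry}

Let $\M$ be a Riemannian manifold of finite positive dimension, with distance $\dist$ and exponential mapping $\Exp$. We omit base points from inner products and norms.

A {\it retraction} is a smooth map $R\colon T\M\to\M$ whose restrictions $R_w$ to the tangent spaces satisfy $R_w(0_w)=w$ and $\mathrm{D}R_w(0_w)=\mathrm{id}$ \cite[Definition~4.1.1]{AMS}. Class $C^2$ suffices here. A {\it vector transport} assigns to each $\eta\in T_z\M$ a linear map $\T_\eta\colon T_z\M\to T_{R_z(\eta)}\M$, with $\T_{0_z}=\mathrm{id}$. One example is the parallel translation $P_\eta$ along $\tau\mapsto R_z(\tau\eta)$. A neighborhood $\Omega$ is {\it totally retractive}~\cite{HGA} if, for some $\rho>0$ and every $z\in\Omega$, the map $R_z$ sends the ball of radius $\rho$ about $0_z$ diffeomorphically onto a set containing $\Omega$. This defines $R_z^{-1}(w)$ for $z,w\in\Omega$.

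Given $w^*\in\M$, we write
\[
V(w):=\dist(w,w^*)^2 \qquad\text{and, for $w$ near $w^*$,}\qquad p(w):=\Exp_w^{-1}(w^*).
\]
In normal coordinates $x$ centered at $w^*$, we have $V=|x|^2$ and $p=-x$, and the Gauss lemma \cite[Chapter~3]{doCarmo} gives
\begin{equation}
\label{Eq:Gauss}
\grad V(w)=-2p(w),\qquad \|p(w)\|^2=V(w).
\end{equation}

\section{Riemannian stochastic variance reduced gradient algorithm}
\label{Sec:algorithm}

Algorithm~\ref{Alg} is the method of \cite{SKM} with a fixed step size and epoch length. We write $\E_{i_t^s}$ for the expectation over $i_t^s$, conditioned on all earlier choices.

\begin{algorithm}[ht]
\caption{R-SVRG for Problem \eqref{Prob}.}
\label{Alg}
\begin{algorithmic}[1]
\REQUIRE Epoch length $m\ge1$, step size $\alpha>0$, and initial point $\tilde w^0$.
\FOR{$s=1,2,\ldots$}
\STATE Set $w_0^s=\tilde w^{s-1}$ and evaluate $\grad f(\tilde w^{s-1})$.
\FOR{$t=1,\ldots,m$}
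\STATE Draw $i_t^s$ uniformly from $\{1,\ldots,N\}$, and set $\eta=R_{\tilde w^{s-1}}^{-1}(w_{t-1}^s)$.
\STATE $\xi_t^s=\grad f_{i_t^s}(w_{t-1}^s)-\T_\eta\bigl(\grad f_{i_t^s}(\tilde w^{s-1})-\grad f(\tilde w^{s-1})\bigr)$.
\STATE $w_t^s=R_{w_{t-1}^s}(-\alpha\xi_t^s)$.
\ENDFOR
\STATE {\bf option I}: $\tilde w^s$ is the Riemannian centroid, a minimizer of $\sum_{t=1}^m\dist(\cdot,w_t^s)^2$.
\STATE {\bf option II}: $\tilde w^s=w_m^s$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Local convergence rate analysis}
\label{Sec:local}

We first state the two assumptions that the proof uses and check that they follow from the hypotheses of \cite{SKM}. We then prove the rate.

\subsection{Assumptions and constants}
\label{Sec:assumptions}

\begin{assumption}
\label{As:local}
The functions $f_1,\dots,f_N$ are of class $C^2$, $\grad f(w^*)=0$, and the Hessian of $f$ at $w^*$ is positive definite. With probability one, all iterates $w_t^s$ lie in a totally retractive neighborhood $\Omega$ of $w^*$ of sufficiently small radius.
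\end{assumption}

This is part of the hypotheses of the original theorem; see \cite[Assumptions~5.1 and~5.2]{SKM}. In our proof, ``sufficiently small'' means at most the number $r_0$ of Lemma~\ref{Lem:cos}.

\begin{assumption}
\label{As:constants}
There are $\sigma,L>0$ such that, for all $z,w\in\Omega$ and all $n$, with $\eta=R_z^{-1}(w)$,
\begin{align}
2\langle\grad f(w),p(w)\rangle&\le-\sigma V(w),\label{Eq:sigma}\\
\|\grad f_n(w)-\T_\eta\grad f_n(z)\|&\le L\dist(z,w).\label{Eq:L}
\end{align}
\end{assumption}

The rate in \cite{SKM} is expressed through more constants, whose definitions we recall. The numbers $\sigma,\beta,\theta,\mu,C$ are constants such that, for $z,w,n,\eta$ as above,
\begin{gather}
f(z)\ge f(w)+\langle\grad f(w),\Exp_w^{-1}(z)\rangle+\tfrac{\sigma}{2}\dist(z,w)^2,\label{Eq:convex}\\
\|\grad f_n(w)-P_\eta\grad f_n(z)\|\le\beta\dist(z,w),\qquad \|\T_\eta-P_\eta\|\le\theta\|\eta\|,\notag\\
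\|\eta\|\le\mu\dist(z,w),\qquad\|\grad f_n(z)\|\le C.\notag
\end{gather}
Adding \eqref{Eq:convex} for the pairs $(w,w^*)$ and $(w^*,w)$ gives $\langle\grad f(w),p(w)\rangle\le-\sigma V(w)$, and hence \eqref{Eq:sigma}. The triangle inequality gives \eqref{Eq:L} with $L=\beta+\mu C\theta$.

Next, $D$ is the diameter of $\Omega$ and $\kappa$ is a lower bound on the curvature, with $\zeta:=\sqrt{|\kappa|}D/\tanh(\sqrt{|\kappa|}D)$ for $\kappa<0$ and $\zeta:=1$ otherwise. The constant $\nu$ satisfies $\dist(w,R_w(u))\le\nu\|u\|$ for $w$ near $w^*$ and small $u$. Finally, $c_R\ge0$ satisfies
\begin{equation}
\label{Eq:cR}
\|\Exp_w^{-1}(R_w(u))-u\|\le c_R\|u\|^2\qquad\text{for } w=w_{t-1}^s,\ u=-\alpha\xi_t^s.
\end{equation}
Clearly $\zeta\ge1$, and letting $u\to0$ shows that $\nu\ge1$. Therefore
\begin{equation}
\label{Eq:Lambda}
\Lambda_0:=(\zeta\nu+2c_RD)(\beta^2+\mu^2C^2\theta^2)\ \ge\ \tfrac12(\beta+\mu C\theta)^2=\tfrac12L^2 .
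\end{equation}

The following lemma plays no part in the proof of the rate. We include it so that the existence of $\sigma$ and $L$ does not rest on the lemmas quoted in \cite{SKM} either.

\begin{lemma}
\label{Lem:exist}
Let $f_n$ and $w^*$ be as in Assumption~\ref{As:local}, and suppose that $\|\T_\eta-\mathrm{D}R_z(\eta)\|=O(\|\eta\|)$ as $\eta\to0$, uniformly for $z$ near $w^*$. Then Assumption~\ref{As:constants} holds on every sufficiently small $\Omega$.
\end{lemma}

The condition on $\T$ is contained in \cite[Assumption~5.3]{SKM}. It holds for every smooth vector transport, isometric or not, since both maps equal the identity at $\eta=0_z$.

\subsection{Local convergence rate analysis with retraction and vector transport}

The theorem rests on two lemmas, proved in Appendix~\ref{Appendix}. The first is a law of cosines for retractions.

\begin{lemma}
\label{Lem:cos}
There is $r_0>0$, depending only on $\M$, $R$, and $w^*$, with the following property. If $u\in T_w\M$ and both $w$ and $R_w(u)$ are within distance $r_0$ of $w^*$, then
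\begin{equation}
\label{Eq:cos}
V(R_w(u))\le V(w)-2\langle p(w),u\rangle+2\|u\|^2 .
\end{equation}
\end{lemma}

The second gives the first two moments of the search direction.

\begin{lemma}
\label{Lem:moment}
Under Assumptions~\ref{As:local} and~\ref{As:constants},
\[
\E_{i_t^s}[\xi_t^s]=\grad f(w_{t-1}^s),\qquad
\E_{i_t^s}\bigl[\|\xi_t^s\|^2\bigr]\le L^2\bigl(3V(w_{t-1}^s)+2V(\tilde w^{s-1})\bigr).
\]
\end{lemma}

\begin{theorem}
\label{Thm:main}
Suppose Assumptions~\ref{As:local} and~\ref{As:constants}. Let $\Lambda\ge L^2/2$, and let $\alpha>0$ satisfy $0<\alpha(\sigma-28\Lambda\alpha)<1$. Then, for every $s\ge1$, Algorithm~\ref{Alg} satisfies
\begin{equation}
\label{Eq:rate}
\E\bigl[\dist(\tilde w^s,w^*)^2\bigr]\le\delta\,\E\bigl[\dist(\tilde w^{s-1},w^*)^2\bigr],
\end{equation}
where
\[
\delta:=\begin{cases}
\dfrac{4(1+16m\Lambda\alpha^2)}{m\alpha(\sigma-28\Lambda\alpha)}&\text{with {\bf option I}},\\[3mm]
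1-\sigma\alpha+4(4m+7)\Lambda\alpha^2\quad&\text{with {\bf option II}}.
\end{cases}
\]
\end{theorem}

By \eqref{Eq:Lambda} we may take $\Lambda=\Lambda_0$. This gives the original theorem, with its step-size condition and both of its rates.

\begin{corollary}[{\cite[Theorem~5.14]{SKM}}]
\label{Cor:SKM}
Suppose Assumption~\ref{As:local}, and let $\sigma$, $\beta$, $\theta$, $\mu$, $C$, $D$, $\zeta$, $\nu$, and $c_R$ be as in Section~\ref{Sec:assumptions}. Put $\Lambda=(\zeta\nu+2c_RD)(\beta^2+\mu^2C^2\theta^2)$. If $\alpha>0$ and $0<\alpha(\sigma-28\Lambda\alpha)<1$, then \eqref{Eq:rate} holds for every $s\ge1$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{Thm:main}]
Fix $s$ and write $w_t:=w_t^s$, so that $w_0=\tilde w^{s-1}$. Apply Lemma~\ref{Lem:cos} with $w=w_{t-1}$ and $u=-\alpha\xi_t^s$, and average over $i_t^s$. By Lemma~\ref{Lem:moment}, \eqref{Eq:sigma}, and $L^2\le2\Lambda$,
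\begin{align}
\E_{i_t^s}[V(w_t)]
&\le V(w_{t-1})+2\alpha\langle p(w_{t-1}),\grad f(w_{t-1})\rangle+2\alpha^2L^2\bigl(3V(w_{t-1})+2V(w_0)\bigr)\notag\\
&\le(1-\sigma\alpha)V(w_{t-1})+\Lambda\alpha^2\bigl(12V(w_{t-1})+8V(w_0)\bigr).\label{Eq:step}
\end{align}
Put $a_t:=\E[V(w_t)]$, $\gamma:=\alpha(\sigma-28\Lambda\alpha)\in(0,1)$, and $b:=16\Lambda\alpha^2$. Taking expectations, and enlarging $12$ and $8$ to $28$ and $16$, we obtain
\begin{equation}
\label{Eq:recursion}
a_t\le(1-\gamma)a_{t-1}+ba_0,\qquad t=1,\dots,m.
\end{equation}
With $S:=a_1+\dots+a_m$, the sum of these inequalities reads
\begin{equation}
\label{Eq:sum}
\gamma S+(1-\gamma)a_m\le(1-\gamma+mb)\,a_0 .
\end{equation}

Since $S\ge a_m$, the left-hand side is at least $a_m$. As $1-\gamma+mb=1-\sigma\alpha+4(4m+7)\Lambda\alpha^2$, this is the claim for {\bf option II}.

For {\bf option I}, sum $V(\tilde w^s)\le2\dist(\tilde w^s,w_t)^2+2V(w_t)$ over $t$. Comparing the centroid with the competitor $w^*$ gives $\sum_t\dist(\tilde w^s,w_t)^2\le\sum_tV(w_t)$. Hence, by \eqref{Eq:sum},
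\[
\E[V(\tilde w^s)]\le\frac{4S}{m}\le\frac{4(1+mb)}{m\gamma}\,a_0 .\qedhere
\]
\end{proof}

The proof concerns one epoch at a time. Thus, if the iterates are confined to $\Omega$ only after some fixed epoch $K$, then \eqref{Eq:rate} holds for $s>K$. As observed in \cite{SKM}, we have $\delta<1$ with {\bf option I} when $\alpha=1/\sqrt m$ and $m$ is large, and with {\bf option II} when $\alpha$ is small.

\begin{remark}
\label{Rem:scope}
The radius $r_0$ is not explicit, and Lemma~\ref{Lem:cos} uses the regularity of $R$ jointly in $w$ and $u$. Neither point restricts Corollary~\ref{Cor:SKM} relative to \cite{SKM}, because the slack in \eqref{Eq:step} lets us work instead from \eqref{Eq:cR} and
\begin{equation}
\label{Eq:geodesic}
V(z)\le V(w)-2\langle p(w),v\rangle+2\zeta\|v\|^2,\qquad v:=\Exp_w^{-1}(z),\quad z,w\in\Omega .
\end{equation}
For small $\Omega$, this follows from Lemma~\ref{Lem:cos} applied to $\Exp$. It also holds on any $\Omega$ covered by the proof in \cite{SKM}, which begins from the same inequality with $\zeta$ in place of $2\zeta$.

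Indeed, let $A:=\zeta\nu+2c_RD$, so that $AL^2\le2\Lambda_0$, and take $w=w_{t-1}^s$, $z=w_t^s$, and $u=-\alpha\xi_t^s$. Relations \eqref{Eq:decomposition} and \eqref{Eq:gradient} below, together with \eqref{Eq:sigma} and \eqref{Eq:L}, give $\|\xi_t^s\|\le3LD$ and $\sigma\le2L$. Thus $\alpha<\sigma/(28\Lambda_0)\le1/(7AL)$, and $c_R\|u\|\le3c_RD/(7A)\le3/14$. By \eqref{Eq:cR}, we then have $\|v\|^2\le2\|u\|^2$ and $|\langle p(w),v-u\rangle|\le c_RD\|u\|^2$. So \eqref{Eq:geodesic} yields \eqref{Eq:cos} with last term $(4\zeta+2c_RD)\|u\|^2\le4A\|u\|^2$. The numbers $12$ and $8$ in \eqref{Eq:step} become $24$ and $16$, and \eqref{Eq:recursion} is unchanged.
\end{remark}

\subsection{Local convergence rate analysis with exponential mapping and parallel translation}

For $R=\Exp$ and $\T=P$, a better rate is obtained in \cite[Section~5.3]{SKM} by repeating the moment computation. That rate is also an instance of Theorem~\ref{Thm:main}.

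\begin{corollary}
Suppose Assumption~\ref{As:local} with $R=\Exp$ and $\T=P$, and let $\sigma$, $\beta$, and $\zeta$ be as in Section~\ref{Sec:assumptions}. If $\alpha>0$ and $0<\alpha(\sigma-14\zeta\beta^2\alpha)<1$, then \eqref{Eq:rate} holds with
\[
\delta=\begin{cases}
\dfrac{4(1+8m\zeta\beta^2\alpha^2)}{m\alpha(\sigma-14\zeta\beta^2\alpha)}&\text{with {\bf option I}},\\[3mm]
1-\sigma\alpha+(8m+14)\zeta\beta^2\alpha^2\quad&\text{with {\bf option II}}.
\end{cases}
\]
\end{corollary}

\begin{proof}
Here \eqref{Eq:L} holds with $L=\beta$. Take $\Lambda=\zeta\beta^2/2$ in Theorem~\ref{Thm:main}.
\end{proof}

\section{Conclusion}

We derived the local convergence theorem for R-SVRG, with its original constants, from one Taylor expansion and one variance identity. The proof needs no curvature bound. It uses only the linearity of the vector transport and \eqref{Eq:L}, so it also admits the projection-based transport that \cite{SKM} uses in its experiments but leaves outside its analysis. Like the original theorem, our result assumes that the iterates stay near $w^*$. We make no claim of a simplification for estimates on large domains, such as those in \cite{ZRS,DMR}.

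\appendix
\section{Proofs of lemmas}
\label{Appendix}

We begin with the two lemmas used in Theorem~\ref{Thm:main}.

\begin{proof}[Proof of Lemma~\ref{Lem:cos}]
Let $\varphi_w:=V\circ R_w$, a function on the Euclidean space $T_w\M$. By \eqref{Eq:Gauss} and the definition of a retraction, $\varphi_w(0)=V(w)$ and $\nabla\varphi_w(0)=-2p(w)$. The normal coordinates of $R_{w^*}(u)$ are $u+o(\|u\|)$. Hence $\varphi_{w^*}(u)=\|u\|^2+o(\|u\|^2)$, and $\nabla^2\varphi_{w^*}(0)=2\,\mathrm{id}$. Since $V\circ R$ is of class $C^2$ near $0_{w^*}$ in $T\M$, there is $r_0>0$ such that
\[
\nabla^2\varphi_w(u)\preceq4\,\mathrm{id}\qquad\text{whenever }\dist(w,w^*)\le r_0\text{ and }\|u\|\le r_0 .
\]
If $\|u\|\le r_0$, then \eqref{Eq:cos} follows from Taylor's theorem. If $\|u\|>r_0$, then the right-hand side of \eqref{Eq:cos} equals $\|p(w)-u\|^2+\|u\|^2>r_0^2$, while the left-hand side is at most $r_0^2$.
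\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:moment}]
Write $w:=w_{t-1}^s$, $z:=\tilde w^{s-1}$, and $i:=i_t^s$. Let $\Delta_n:=\grad f_n(w)-\T_\eta\grad f_n(z)$, where $\eta=R_z^{-1}(w)$. As $\T_\eta$ is linear,
\begin{equation}
\label{Eq:decomposition}
\xi_t^s=\grad f(w)+\Delta_i-\E_i[\Delta_i],
\end{equation}
which gives the first claim. Averaging \eqref{Eq:L} over $n$, with $w^*$ in place of $z$, and using $\grad f(w^*)=0$, we get
\begin{equation}
\label{Eq:gradient}
\|\grad f(w)\|\le L\dist(w,w^*).
\end{equation}
The variance of $\Delta_i$ is at most its second moment, so
\[
\E_i\bigl[\|\xi_t^s\|^2\bigr]\le\|\grad f(w)\|^2+\E_i\bigl[\|\Delta_i\|^2\bigr]\le L^2\bigl(V(w)+\dist(z,w)^2\bigr).
\]
Finally, $\dist(z,w)^2\le2V(w)+2V(z)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:exist}]
We work in normal coordinates at $w^*$ and let $H$ be the Hessian of $f$ there. If $w$ has coordinates $x$, then $\langle\grad f(w),p(w)\rangle=-\mathrm{D}f(x)[x]=-x^THx+o(|x|^2)$. So \eqref{Eq:sigma} holds near $w^*$ with $\sigma$ the least eigenvalue of $H$.

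By the inverse function theorem, $\eta=R_z^{-1}(w)$ is a $C^1$ function of $(z,w)$ near $(w^*,w^*)$. It vanishes for $z=w$, so $\eta=O(|w-z|)$. Consequently the matrix of $\T_\eta$ is $\mathrm{D}R_z(\eta)+O(|\eta|)=I+O(|w-z|)$. The finitely many vector fields $\grad f_n$ are of class $C^1$, hence locally bounded and Lipschitz. It follows that $\grad f_n(w)-\T_\eta\grad f_n(z)=O(|w-z|)$. This is \eqref{Eq:L}, because coordinate and Riemannian lengths are comparable near $w^*$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMS}
P.-A. Absil, R. Mahony, and R. Sepulchre, Optimization Algorithms on Matrix Manifolds, Princeton University Press, Princeton, NJ, 2008.

\bibitem{Bonnabel}
S. Bonnabel, Stochastic gradient descent on Riemannian manifolds, IEEE Trans. Automat. Control, 58 (2013), pp. 2217--2229.

\bibitem{BAC}
N. Boumal, P.-A. Absil, and C. Cartis, Global rates of convergence for nonconvex optimization on manifolds, IMA J. Numer. Anal., 39 (2019), pp. 1--33.

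\bibitem{DMR}
Y. Demidovich, G. Malinovsky, and P. Richt\'arik, Streamlining in the Riemannian Realm: Efficient Riemannian Optimization with Loopless Variance Reduction, preprint, arXiv:2403.06677, 2024.

\bibitem{doCarmo}
M. P. do Carmo, Riemannian Geometry, Birkh\"auser, Boston, MA, 1992.

\bibitem{HG}
A. Han and J. Gao, Variance Reduction for Riemannian Non-convex Optimization with Batch Size Adaptation, preprint, arXiv:2007.01494, 2020.

\bibitem{HGA}
W. Huang, K. A. Gallivan, and P.-A. Absil, A Broyden class of quasi-Newton methods for Riemannian optimization, SIAM J. Optim., 25 (2015), pp. 1660--1685.

\bibitem{JZ}
R. Johnson and T. Zhang, Accelerating stochastic gradient descent using predictive variance reduction, in Adv. Neural Inf. Process. Syst. 26, 2013, pp. 315--323.

\bibitem{Reddi}
S. J. Reddi, A. Hefny, S. Sra, B. P\'oczos, and A. Smola, Stochastic variance reduction for nonconvex optimization, in Proceedings of the 33rd International Conference on Machine Learning, Proc. Mach. Learn. Res. 48, 2016, pp. 314--323.

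\bibitem{SKM}
H. Sato, H. Kasai, and B. Mishra, Riemannian stochastic variance reduced gradient algorithm with retraction and vector transport, SIAM J. Optim., 29 (2019), pp. 1444--1472; arXiv:1702.05594.

\bibitem{TFBJ}
N. Tripuraneni, N. Flammarion, F. Bach, and M. I. Jordan, Averaging stochastic gradient descent on Riemannian manifolds, in Conference on Learning Theory, Proc. Mach. Learn. Res. 75, 2018; arXiv:1802.09128.

\bibitem{ZRS}
H. Zhang, S. J. Reddi, and S. Sra, Riemannian SVRG: Fast stochastic optimization on Riemannian manifolds, in Adv. Neural Inf. Process. Syst. 29, 2016, pp. 4592--4600.

\bibitem{ZS}
H. Zhang and S. Sra, First-order methods for geodesically convex optimization, in Conference on Learning Theory, Proc. Mach. Learn. Res. 49, 2016, pp. 1617--1638.

\end{thebibliography}
\end{document}
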